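# AUREL: An Algorithm for Learning Relevance at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker often sees many features of each case, although each action responds to only a few of them. In the model of Tekin and van der Schaar, each of $K$ actions has a Lipschitz reward that depends on its own unknown set of at most $s$ out of $D$ coordinates, and observing a reward costs $c$. Their algorithm RELEAF has regret $\tilde O(T^{g(s)})$ with $g(s)>(2s+2)/(2s+3)$. We show that the minimax exponent is $(s+2)/(s+3)$ for $c>0$ and $(s+1)/(s+2)$ for $c=0$. We then determine the price of not knowing the relevant coordinates. For every context sequence fixed in advance, our algorithm matches the minimax regret of a learner who knows them, jointly in $T$, $K$, $c$ and the Lipschitz constant, up to logarithmic factors and a term of lower order in $T$. The dependence on $D$ can be made polylogarithmic. If the contexts react to past observations, this is impossible: in high dimension, $K$ must be replaced by $K^2$, and this is tight.

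## I. Introduction

Medical records, user profiles and network logs describe each case by a long list of features. The success of one treatment may hinge on two of them, and the success of another on two different ones. A learner who knew these dependencies would face a low-dimensional problem for every action. In practice the learner must discover them while acting, and may have to pay to see the outcomes.

Tekin and van der Schaar [1] modeled this as a contextual bandit with an unknown *relevance relation*. Their main theorem [1, Theorem 5] gives regret $\tilde O(T^{g(s)})$ for a known relevance dimension $s<D/2$, where $g(1)\approx0.828$ and $g(s)>(2s+2)/(2s+3)$. Their method estimates rewards on sets of $2s$ coordinates, so it pays for twice the true dimension. We instead train forecasts on sets of at most $s$ coordinates and *audit* them, which is much cheaper than learning on larger sets. Our contributions are the following.

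- We introduce *AUdited RElevance Learning* (AUREL). For fixed context sequences, the leading term of its regret is, up to logarithms,
$$(KL^s)^{\frac1{s+2}}T^{\frac{s+1}{s+2}}+(cKL^s)^{\frac1{s+3}}T^{\frac{s+2}{s+3}},$$
where $L$ is the Lipschitz constant. This term is unavoidable even if the relevance relation is known.
- One version attains this rate without knowing $s$. A second knows $s$ and depends on $D$ only through $\log D$. Neither needs $s<D/2$.
- A third version has the optimal time order and, like RELEAF, is nearly optimal in every exploitation step.
- For reactive contexts in high dimension, we prove upper and lower bounds whose leading terms match, with $K^2$ in place of $K$.

Section II reviews earlier work and Section III states the model. Section IV presents the algorithm and the theorems, and Section V concludes. The proofs are in the appendices.

## II. Related Work

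### A. Multi-armed bandits

Without relevance, Lipschitz contextual bandits have regret of order $T^{(D+1)/(D+2)}$ [4]. The closest successor of RELEAF is CMAB-RL [2], which assumes free observations and still pays for $2s$ dimensions. A stronger baseline comes from running Exp4 [3] on the greedy policies of an $\epsilon$-net of all reward functions. For $c=0$ this has the optimal exponent of $T$, but it pays for $K$ twice, in the size of the net and in exploration. Theorems 1 and 2 remove the second payment. Theorem 5 shows that no method valid for reactive contexts can do so.

| Method | $c=0$ | Fixed $c>0$ |
|---|---|---|
| RELEAF [1] (time order only) | $T^{g(s)}$ | $T^{g(s)}$ |
| CMAB-RL [2] (time order only) | $T^{\frac{2s+1}{2s+2}}$ | not treated |
| Exp4 on a net | $K^{\frac2{s+2}}T^{\frac{s+1}{s+2}}$ | not treated |
| AUREL, and lower bound | $K^{\frac1{s+2}}T^{\frac{s+1}{s+2}}$ | $K^{\frac1{s+3}}T^{\frac{s+2}{s+3}}$ |

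*Table I. Leading terms for fixed context sequences, up to logarithms.*

Our elimination levels with separate data follow Auer [5]. Randomly started checks were used for change detection in [6]. A lower bound whose phases end in response to the learner appears in [7].

### B. Dimensionality reduction

Li, Chen and Hong [8] select variables under i.i.d. contexts and nonvanishing derivatives. Dey et al. [9] learn a subspace common to all actions under i.i.d. contexts and monotonicity. Flynn et al. [10] treat sparse linear combinations of known features. We need none of these assumptions.

### C. Learning with few observations

Paid observations lead to regret $T^{2/3}$ without contexts [11], [12]. Our forecasters are KWIK learners [13] that may make some mistakes, as in [15]. A reduction from bandits to KWIK learning was given in [14]. The forecaster of Theorem 3 is a variant of the noisy union algorithm of [13].

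### D. Ensemble learning and testing

Our committees use the halving principle [16], and Theorem 4 uses defensive forecasting [19]. Foster et al. [17] exploited the fact that a squared residual can be estimated faster than the residual can be learned. Estimation of higher even powers of a regression function was studied in [18].

## III. Problem Formulation and Preliminaries

### A. Problem formulation

There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$ the learner sees $x_t\in[0,1]^D$, plays $a_t$, and chooses whether to observe the reward ($\beta_t=1$) at cost $c\ge0$. Given the past, the reward $r_t\in[0,1]$ has a law determined by $(a_t,x_t)$, with mean $\mu_{a_t}(x_t)$.

**Assumption.** Each action $a$ has an unknown set $\mathcal R(a)$ of at most $s$ coordinates such that
$$|\mu_a(x)-\mu_a(x')|\le L\,\|x_{\mathcal R(a)}-x'_{\mathcal R(a)}\|_2 .$$

Here $1\le s\le D$, and $L\ge1$ is known. In [1], $s$ and $c$ are called $D_{\rm rel}$ and $c_O$. The regret is
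$$R(T)=\sum_{t=1}^T\Big(\max_a\mu_a(x_t)-\mu_{a_t}(x_t)+c\beta_t\Big).$$
Its summands are nonnegative, so a bound on $R(T)$ bounds both the exploration regret and the exploitation regret of [1].

Contexts are *fixed* if they form an arbitrary sequence chosen before play. They are *reactive* if $x_t$ may depend on earlier actions and observations. We take $T$ to be known.

### B. Notation

The learner knows a bound $\bar s$ with $s\le\bar s\le D$. Let $\mathcal V$ be the family of nonempty sets of at most $\bar s$ coordinates, and let $N=|\mathcal V|\le D^{\bar s}$. For $\delta\in(0,1)$ put $\Lambda=10\log(2KNT/\delta)$.

Constants in $O(\cdot)$ depend only on $s$. The symbol $\tilde O(\cdot)$ also hides a fixed polynomial in $\Lambda$ and, in Theorem 2, in $k$. For $d\ge0$ and $n\ge1$ define
$$\Psi_d(n)=\min\Big\{T,\ \max\Big\{(nL^d)^{\frac1{d+2}}T^{\frac{d+1}{d+2}},\ (cnL^d)^{\frac1{d+3}}T^{\frac{d+2}{d+3}}\Big\}\Big\}.$$

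## IV. Online Learning of Relevance by Auditing

### A. Audited Relevance Learning

AUREL has levels $\ell=1,\dots,H$ with accuracies $\epsilon_\ell=2^{-\ell}$. Unless stated otherwise, $H=\lceil\log_2T\rceil$. Each pair $(\ell,a)$ has a *forecaster* with observation budget $\epsilon_\ell T/K$. When shown a context $x$, the forecaster either requests the reward or returns a forecast $y\in[0,1]$. The forecast is an *error* if $|y-\mu_a(x)|>\epsilon_\ell$.

> **AUREL, round $t$.** Let $A$ be the set of all actions. For $\ell=1,\dots,H$:
>
> 1. Show $x_t$ to the forecasters $(\ell,a)$, $a\in A$, in a fixed order.
> 2. At the first request, play that forecaster's action and end the round. If its budget allows, buy the reward and give it to that forecaster alone. Otherwise *close* the forecaster. Any later round that reaches a closed forecaster ends with its action played and unobserved.
> 3. If all return forecasts, keep in $A$ the actions whose forecasts are within $2\epsilon_\ell$ of the largest.
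>
> After level $H$, play any action in $A$ without observing it.

**The committee forecaster.** Write $\epsilon=\epsilon_\ell$ and $\alpha=\epsilon/(10C)$, where $C\ge1$ is a parameter. For $v\in\mathcal V$, cut each coordinate in $v$ into $\lceil L\sqrt{|v|}/\alpha\rceil$ equal intervals. This divides $[0,1]^D$ into the *cells* of $v$.

The forecaster works in epochs, each with a committee $S\subseteq\mathcal V$. The first committee consists of all singletons. Every epoch starts with empty cells and a new *auditor* for each member. A member is *ready* at $x$ if its cell containing $x$ holds $n_0=\lceil\Lambda/\alpha^2\rceil$ rewards. Its forecast is then their average.

(i) *Training.* If fewer than half of the members are ready, request the reward. Store it in the current cell of every member that is not ready.

(ii) *Voting.* Otherwise, each ready member passes the context and its own forecast to its auditor. If any auditors ask for the reward, request it for their use only. If none does, return a median of the ready forecasts.

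(iii) *Dismissal.* Auditors may raise alarms, which have no effect until at least $|S|/8$ of them have done so. Then remove the corresponding members and start a new epoch. If no member remains, take all sets of the next size, capped at $\bar s$.

**The auditors.** An auditor receives pairs $(x_t,y_t)$. It runs one *test* for every $u\in\mathcal V$ and every width $w\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $w\le1$. Test $(u,w)$ puts two rounds in the same *class* if they have the same cell of $u$ and the same value of $\lfloor y_t/w\rfloor$. It cuts each class, in order of arrival, into *groups* of $g_w$ rounds.

The *spot auditor* has a parameter $q$ and takes $g_w=n_0$. It selects each new group independently with probability $q$ and asks for all rewards in the selected groups. It raises an alarm if the average of $r_t-y_t$ over a completed selected group exceeds $3\alpha$ in absolute value.

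The *moment auditor* has a rate $p$ and an even order $k$. It asks for the reward when an independent Bernoulli($p$) coin $\xi_t$ equals one. All auditors of a forecaster share these coins. Each group consists of $k$ consecutive *batches* of $n_w=\lceil\Lambda/(Kpw^2)\rceil$ rounds, so $g_w=kn_w$. For a batch $B$ and a group $G$ put
$$Z_B=\frac1{pn_w}\sum_{t\in B}\xi_t(r_t-y_t),\qquad Y_G=\prod_{B\subset G}Z_B .$$
The alarm is raised when, in some test, the sum of $Y_G$ over the completed groups exceeds
$$\theta_w=(4w)^k\,T/g_w+(10Kw)^k\sqrt{2\Lambda T/g_w}.$$

### B. Why are audits organized in groups?

We give the intuition for $c=0$. An action can be sampled in about a $1/K$ share of the rounds. Checking one cell takes about $\epsilon^{-2}$ rewards, so uniform sampling allows about $K\epsilon^{-2}$ errors in that cell before they are found. Summing over actions gives a factor $K^2$.

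To dismiss a member, however, it suffices to know that it is wrong *somewhere*. The spot auditor therefore concentrates its observations on a few random groups. The moment auditor pools weak evidence from all groups. It needs a high power because even the correct member has residuals of order $\alpha$ in every round. The $k$th power reduces this background, relative to an error, by a factor of order $C^k$.

### C. Regret analysis for fixed contexts

The first theorem does not use the value of $s$. The bound $\bar s$ affects only the logarithms and the lower-order term.

**Theorem 1.** Run AUREL with spot auditors, $C=1$, and $q=\min\{1,\,1/(N\sqrt{\epsilon_\ell(c+\epsilon_\ell)T})\}$ at level $\ell$. For any fixed contexts, with probability at least $1-\delta$,
$$R(T)=\tilde O\big(\Psi_s(K)+\Psi_0(K^2N^2)\big).$$

*Proof.* See Appendix B.

The next theorem removes the polynomial dependence on $D$.

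**Theorem 2.** Let $\bar s=s$, let $k\ge4$ be even, and put
$$\Psi^*=\max\big\{\Psi_s(K^{1+(s+3)/k}),\ \Psi_0((3K)^{2k+1})\big\}.$$
Run AUREL with $H=\lfloor\log_2(T/\Psi^*)\rfloor$ and moment auditors. At level $\ell$ take $C=(K\epsilon_\ell/\epsilon_H)^{1/k}$ and $p=\epsilon_H/(K(c+\epsilon_\ell))$. For any fixed contexts, $R(T)=\tilde O(\Psi^*)$ with probability at least $1-\delta$.

*Proof.* See Appendix C.

**Remark 1.** If $T\ge(1+c)n^4$, then $\Psi_0(n)\le\max\{T^{2/3},c^{1/4}T^{3/4}\}\le\Psi_s(1)$. Hence Theorem 1 gives $\tilde O(\Psi_s(K))$ for $T\ge(1+c)(KN)^8$. With $k=2\lceil\log K\rceil+2$, Theorem 2 gives $\tilde O(\Psi_s(K))$ for $T\ge(1+c)K^{O(\log K)}$, a threshold that does not involve $D$.

These two versions allow occasional poor exploitation steps. Such steps can be excluded without changing the time order.

**Theorem 3.** Let $\bar s=s$ and run AUREL with the forecaster of Appendix D. For any fixed contexts, with probability at least $1-\delta$, we have $R(T)=\tilde O(\Psi_s(KN))$, and every round with $\beta_t=0$ has regret $\tilde O(\Psi_s(KN)/T)$.

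*Proof.* See Appendix D.

### D. Reactive contexts and lower bounds

**Theorem 4.** Let $\bar s=s$ and run AUREL with the forecaster of Appendix E. For any reactive contexts, with probability at least $1-\delta$,
$$R(T)=O\big(\Psi_s(K^2)+\Psi_0(K^2\Lambda)\log T\big).$$

*Proof.* See Appendix E.

**Theorem 5.** There is an absolute constant $\kappa>0$ such that the following hold for every learner.

(a) Some instance with fixed contexts has $\mathbb ER(T)\ge\kappa\Psi_s(K)$, even if the relevance relation is revealed.

(b) If $\binom{\lfloor D/K\rfloor}{s}\ge K$, for example if $D\ge sK^2$, then some instance with reactive contexts has $\mathbb ER(T)\ge\kappa\Psi_s(K^2)$.

*Proof.* See Appendix F. Part (a) adapts the standard arguments of [3], [11].

**Remark 2.** The budgets ensure $R(T)\le2T$, so taking $\delta=1/T$ turns the upper bounds into bounds in expectation. With all other parameters fixed, Theorems 4 and 5(a) show that the minimax regret is $\Theta(T^{(s+2)/(s+3)})$ for $c>0$ and $\Theta(T^{(s+1)/(s+2)})$ for $c=0$, with no logarithmic factor.

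## V. Conclusion

Over long horizons, an unknown relevance relation costs only logarithmic factors when the contexts are fixed in advance. When high-dimensional contexts react to the learner, it squares the effective number of actions. For fixed contexts, the exact dependence on $K$ below the thresholds of Remark 1 remains open.

## Appendix A: Preliminaries

### A. From forecasts to regret

**Lemma 1.** Suppose each level-$\ell$ forecaster makes at most $Q_\ell$ requests, counting a refused one, and at most $M_\ell$ errors. Then
$$R(T)\le4\epsilon_HT+9\sum_{\ell=1}^H\min\{\epsilon_\ell T,X_\ell\},\qquad X_\ell:=K\big[(c+\epsilon_\ell)Q_\ell+\epsilon_\ell M_\ell\big].$$

*Proof.* Suppose a round reaches level $\ell$ without an earlier error. By induction, $A$ still contains an optimal action, and every action in $A$ is within $4\epsilon_{\ell-1}=8\epsilon_\ell$ of optimal. A round that passes all levels without an error thus loses at most $4\epsilon_H$.

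Charge the lost reward of every other round to the first level at which an error occurs or the round ends. Charge each observation to the level that buys it. Level $\ell$ is charged at most $8\epsilon_\ell T$ in lost reward and $\epsilon_\ell T$ for observations.

If none of its forecasters closes, it is also charged at most $K[8\epsilon_\ell(Q_\ell+M_\ell)+cQ_\ell]\le9X_\ell$. If one closes, then $\epsilon_\ell T<cKQ_\ell\le X_\ell$, and the first bound suffices. ∎

Put $V_d(n,\epsilon)=(c+\epsilon)nL^d\epsilon^{-d-2}$ and $\psi=\Psi_d(n)/T$. The definition of $\Psi_d$ gives
$$V_d(n,\epsilon)\ge\epsilon T\quad(\epsilon\le\psi),\qquad V_d(n,\epsilon)\le2\epsilon T(\psi/\epsilon)^{d+2}\quad(\psi\le\epsilon<1).\tag{1}$$
It follows that
$$\sum_{\ell=1}^H\min\Big\{\epsilon_\ell T,\ V_d(n,\epsilon_\ell)+\sqrt{\epsilon_\ell T\,V_d(n,\epsilon_\ell)}\Big\}=\begin{cases}O(\Psi_d(n)),&d\ge1,\\ O(H\Psi_0(n)),&d=0.\end{cases}\tag{2}$$
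Indeed, the terms with $\epsilon_\ell<\psi$ total at most $2\psi T$. Each other term is at most $4\psi T(\psi/\epsilon_\ell)^{d/2}$.

### B. Randomness

Call an event *likely* if its conditional probability of failure is at most $2e^{-\Lambda}$. An auditor has at most $1+\log_2(20KT^2)\le\Lambda$ widths. Counting forecasters, epochs, members, tests and rounds, each proof below uses fewer than $(2KNT)^9$ likely events. They hold together with probability at least $1-\delta$.

Besides the Hoeffding and Bernstein inequalities, we use the following consequence of $e^z\le1+2z$ on $[0,1]$.

**(F)** If adapted variables in $[0,g]$ have conditional means totaling at most a constant $\nu$, it is likely that their sum is at most $2\nu+g\Lambda$.

Closing a forecaster only truncates its run, so we ignore budgets when bounding $Q_\ell$ and $M_\ell$.

For fixed contexts, give every epoch of every forecaster its own coins and two independent tables of potential rewards, one for training and one for audits. At most one reward is read per round, so the law of the process is unchanged. The set of rounds reaching forecaster $(\ell,a)$ is determined by the forecasters that precede it in the order of levels and actions. These never see its data. Conditionally on their randomness, its input is therefore a fixed sequence.

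Condition also on its earlier epochs, and imagine the current epoch continuing to the end of the input. The contexts alone determine the training rounds and which members are ready. Let $v^*\supseteq\mathcal R(a)$ have size $s$. On each cell of $v^*$, the function $\mu_a$ varies by at most $\alpha$. By Hoeffding's inequality, the following is likely for each of its at most $T$ filled cells:
$$\text{the forecast of }v^*\text{ is within }2\alpha\text{ of }\mu_a\text{ throughout the cell.}\tag{3}$$

Finally, condition on the training table. Each auditor now faces a fixed sequence $(x_t,y_t)$, with independent rewards and fixed *residuals* $d_t=\mu_a(x_t)-y_t$. Its classes, its groups and their order of completion are fixed too. The actual epoch is a prefix of this imagined one.

### C. Committees and groups

Let $m=\lceil L\sqrt s/\alpha\rceil^s$, which bounds the number of cells of any set of size at most $s$.

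**Lemma 2.** Assume (3), and assume that in every epoch:

1. the auditors together cause at most $Q'$ requests;
2. an auditor whose residuals all lie in $[-2\alpha,2\alpha]$ raises no alarm;
3. each auditor receives at most $E$ errors up to and including the round of its alarm, or in total if it raises none.

Then $Q_\ell\le J(2mn_0+Q')$ and $M_\ell\le8JE$, where $J=s(1+8\log N)$.

*Proof.* The set $v^*$ is never dismissed, so members always have size at most $s$. Each completed epoch removes at least an eighth of the committee. Hence there are at most $J$ epochs.

A training request fills more than $|S|/2$ of at most $|S|mn_0$ storage places. Hence an epoch has at most $2mn_0$ training requests.

If the returned median is an error, then at least half of the ready forecasts are errors, and so at least $|S|/4$ members err. Fewer than $|S|/8$ members had an alarm before that round. Thus more than $|S|/8$ members without an earlier alarm err. An epoch contains at most $|S|E$ such member errors, and so at most $8E$ errors of the median. ∎

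Each error received by an auditor satisfies $10Cw<|d_t|\le20Cw$ for exactly one width $w$. Call a class of test $(v^*,w)$ *bad* if it contains a round satisfying these inequalities, and call its groups bad as well. Within any class of this test, $d_t$ varies by at most $\alpha+w\le2w$. Therefore
$$\text{in a bad class, all residuals have one sign and satisfy }|d_t|>8Cw.\tag{4}$$

**Lemma 3.** Suppose that for each $w$ the alarm comes no later than the completion of the $b_w$th bad group of test $(v^*,w)$, if that group exists. Then we may take $E=\sum_w(b_w+50Cm)g_w$.

*Proof.* In one cell of $v^*$, the forecasts with $|d_t|\le20Cw$ lie in an interval of length $(40C+1)w$. They give at most $40C+3\le50C$ values of $\lfloor y_t/w\rfloor$. So test $(v^*,w)$ has at most $50Cm$ bad classes, each with at most one incomplete group at any time. Up to the alarm it has at most $b_w$ complete bad groups. Every error lies in a bad group for some $w$. ∎

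## Appendix B: Proof of Theorem 1

Write $\epsilon=\epsilon_\ell$. By Hoeffding's inequality, for each complete group it is likely that the averages of $r_t-y_t$ and of $d_t$ differ by at most $\alpha$. This gives condition 2 of Lemma 2. By (4), it also shows that a selected bad group raises the alarm upon completion.

The first $b_w=\lceil\Lambda/q\rceil$ bad groups to be completed, if there are that many, form a fixed list. The probability that none of them is selected is at most $e^{-\Lambda}$. Lemma 3 gives $E=\tilde O((m+1/q)\epsilon^{-2})$.

An epoch has at most $N^2\Lambda$ tests in all. Applying (F) to the sizes of the selected groups gives $Q'\le2qN^2\Lambda T+n_0\Lambda$. By Lemma 2,
$$Q_\ell=\tilde O(m\epsilon^{-2}+qN^2T),\qquad M_\ell=\tilde O\big((m+1/q)\epsilon^{-2}\big).$$
Here $m=O((L/\epsilon)^s)$ and $1/q\le1+N\sqrt{\epsilon(c+\epsilon)T}$. Hence
$$X_\ell=\tilde O\Big(V_s(K,\epsilon)+KN\sqrt{(c+\epsilon)T/\epsilon}\Big)=\tilde O\Big(V_s(K,\epsilon)+\sqrt{\epsilon T\,V_0(K^2N^2,\epsilon)}\Big).$$
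Lemma 1 and (2) complete the proof. ∎

## Appendix C: Proof of Theorem 2

If $H=0$, then $R(T)\le T\le2\Psi^*$. Assume $H\ge1$ and write $\epsilon=\epsilon_\ell$.

### A. Batch statistics

Fix a test of width $w$. Its batches are disjoint, so the variables $Z_B$ are independent. The mean of $Z_B$ is the average residual $\bar d_B$ of the batch.

Each term $\xi_t(r_t-y_t)$ has variance at most $p$ and differs from its mean by at most $2$. Since $pn_w\ge\Lambda/(Kw^2)$, Bernstein's inequality makes it likely that
$$|Z_B-\bar d_B|\le\sqrt{2K}\,w+\tfrac43Kw^2\le3Kw .$$

Let $\tilde Z_B=Z_B$ if $|Z_B-\bar d_B|\le3Kw$, and $\tilde Z_B=\bar d_B$ otherwise. These variables are independent, and on the likely events they equal the $Z_B$. It therefore suffices to study $\tilde Y_G=\prod_{B\subset G}\tilde Z_B$. Since $\operatorname{Var}Z_B\le Kw^2$, the Cauchy–Schwarz inequality gives
$$|\mathbb E\tilde Z_B-\bar d_B|\le w\sqrt{2Ke^{-\Lambda}}\le w.\tag{5}$$

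A test has at most $T/g_w$ complete groups. Take any fixed collection of them for which $|\tilde Y_G|\le(10Kw)^k$ holds surely. By Hoeffding's inequality it is likely that
$$\Big|\sum_G(\tilde Y_G-\mathbb E\tilde Y_G)\Big|\le(10Kw)^k\sqrt{2\Lambda T/g_w}.\tag{6}$$

### B. Accurate forecasts raise no alarm

Suppose all $|d_t|\le2\alpha\le2w$. Then $|\tilde Z_B|\le10Kw$, and (5) gives $|\mathbb E\tilde Y_G|\le(3w)^k$. Apply (6) to every prefix of the completed groups. The running sum never exceeds $\theta_w$, which is condition 2 of Lemma 2.

### C. Many errors raise an alarm

Consider test $(v^*,w)$. Call a class *large* if all its residuals satisfy $|d_t|\ge6Kw$, and *small* otherwise.

In a large class the residuals have one sign. Every $\tilde Z_B$ has that sign and satisfies $|\tilde Z_B|\ge|\bar d_B|/2$. As $k$ is even, $\tilde Y_G\ge0$. If the class is bad, (4) gives $\tilde Y_G\ge(4Cw)^k$.

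In a small class, $|d_t|\le6Kw+2w\le7Kw$, so $|\tilde Z_B|\le10Kw$. By (5), the means $\mathbb E\tilde Z_B$ lie in an interval of length $4w$. Either they have one sign, or they all have absolute value at most $4w$. In both cases $\mathbb E\tilde Y_G\ge-(4w)^k$. If the class is bad, (4) and (5) give $\mathbb E\tilde Y_G\ge(4Cw)^k$.

Let $b_w=\lfloor2\theta_w/(4Cw)^k\rfloor+1$, and consider the round in which the $b_w$th bad group is completed. Apply (6) to the groups from small classes that are complete by then. The running sum is at least $b_w(4Cw)^k-\theta_w>\theta_w$, so the alarm has been raised. Moreover,
$$b_wg_w\le g_w+2C^{-k}\Big[T+(3K)^k\sqrt{2\Lambda Tg_w}\Big]\le g_w+C^{-k}\Big[4T+(3K)^{2k}\Lambda g_w\Big].$$

### D. Summing the regret

Put $\rho=\epsilon/\epsilon_H\ge1$. Then $C^k=K\rho$ and $g_w\le g_\alpha=\tilde O((c+\epsilon)/(\epsilon_H\alpha^2))$. Because the coins are shared, (F) gives $Q'\le2pT+\Lambda$. Lemmas 2 and 3 yield
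$$Q_\ell=\tilde O\Big(\frac m{\alpha^2}+pT\Big),\qquad M_\ell=\tilde O\Big(\frac T{K\rho}+\Big(Cm+\frac{(3K)^{2k}}{K\rho}\Big)g_\alpha\Big).$$
Consequently
$$X_\ell=\tilde O\Big(\epsilon_HT+\big(K\rho Cm+(3K)^{2k}\big)\frac{c+\epsilon}{\alpha^2}\Big).$$
Now use $c+\epsilon\le\rho(c+\epsilon_H)$, $\alpha=\rho\epsilon_H/(10C)$ and $m=O((L/\alpha)^s)$ to obtain
$$X_\ell=\tilde O\Big(\epsilon_HT+C^{s+3}\rho^{-s}\,V_s(K,\epsilon_H)+C^2\rho^{-1}\,V_0\big((3K)^{2k},\epsilon_H\big)\Big).$$
Since $k\ge4$, we have $(s+3)/k\le s$. Thus $C^{s+3}\rho^{-s}\le K^{(s+3)/k}$, and also $C^2\rho^{-1}\le K$. Finally, $\Psi^*\le\epsilon_HT<2\Psi^*$, so (1) gives $X_\ell=\tilde O(\Psi^*)$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

The forecaster uses cells as before, with $\epsilon=\epsilon_\ell$ and $\alpha=\epsilon/8$. It has one epoch and no auditors. Its members are all sets of size $s$, each with a score that starts at zero. It trains whenever any member is not ready.

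If all members are ready, let $v_+$ and $v_-$ give the largest and smallest forecasts, and let $y$ be the midpoint of these two forecasts. If they differ by at most $\epsilon$, return $y$. Otherwise request the reward $r$, add $r-y-\alpha$ to the score of $v_+$, and add $y-r-\alpha$ to the score of $v_-$. Remove any member whose score falls below $-\Lambda/\alpha$. If no member is left, always return $0$.

Condition on the training rewards and assume (3). Each increment of the score of $v^*$ has conditional mean at least $\epsilon/2-3\alpha=\alpha$ and lies in an interval of length one. By Hoeffding's lemma, $\exp(-8\alpha\cdot\text{score})$ is a supermartingale. By Ville's inequality, it is likely that $v^*$ is never removed. Every returned forecast is then within $\epsilon/2+2\alpha<\epsilon$ of the truth, so $M_\ell=0$.

There are at most $Nmn_0$ training requests. Every other request lowers the sum of all scores, including those of removed members, by $2\alpha$. No score falls below $-\Lambda/\alpha-2$. Hence $Q_\ell=\tilde O(Nm\epsilon^{-2})$ and $X_\ell=\tilde O(V_s(KN,\epsilon))$. Lemma 1 and (2) give the regret bound.

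An unobserved round that passes all levels has regret at most $4/T$. Any other unobserved round ends at a closed forecaster of some level $\ell$ and has regret at most $8\epsilon_\ell$. In that case the proof of Lemma 1 shows that $\epsilon_\ell T=\min\{\epsilon_\ell T,X_\ell\}$, which is $\tilde O(\Psi_s(KN))$ by (2). ∎

## Appendix E: Proof of Theorem 4

Write $\epsilon=\epsilon_\ell$. For $L\ge1$ and $\eta\le1$, the $L$-Lipschitz maps $[0,1]^s\to[0,1]$ have a uniform $\eta$-net of log-cardinality $O((L/\eta)^s)$ [20]. Take a union of such nets over all sets of $s$ coordinates. This gives a family $\mathcal F$ of $[0,1]$-valued functions that contains some $f^*$ within $\epsilon/4$ of $\mu_a$ and satisfies
$$h:=\log|\mathcal F|+\Lambda=O((L/\epsilon)^s+\Lambda).$$

Let $\phi$ be the odd function that equals $0$ on $[0,\epsilon/2]$, equals $1$ on $[3\epsilon/4,\infty)$, and is linear in between. The forecaster keeps weights $\omega_f$, initially $1/|\mathcal F|$. Given $x_t$, it finds $y_t\in[0,1]$ with
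$$\sum_f\omega_f\,\phi(f(x_t)-y_t)=0,$$
which exists by the intermediate value theorem. With probability $p=\min\{1,\sqrt{h/(\epsilon(c+\epsilon)T)}\}$ it requests the reward and multiplies each $\omega_f$ by
$$1+\tfrac\epsilon{16}\,\phi(f(x_t)-y_t)(r_t-y_t).$$
Otherwise it returns $y_t$. The weights stay positive and sum to one.

Put $\phi_t=\phi(f^*(x_t)-y_t)$, and $\phi_t=0$ in rounds that do not reach this forecaster. We have $\phi_t\cdot(\mu_a(x_t)-y_t)\ge|\phi_t|\epsilon/4$, and $|\phi_t|=1$ at every error. Since $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, round $t$ multiplies $1/\omega_{f^*}$ by a factor whose conditional mean is at most $1-p\epsilon^2|\phi_t|/128$. Hence
$$\omega_{f^*}^{-1}\exp\Big(\frac{p\epsilon^2}{128}\sum_{t'\le t}|\phi_{t'}|\Big)$$
is a supermartingale that starts at $|\mathcal F|$. This holds for reactive contexts.

As $\omega_{f^*}\le1$, Ville's inequality makes it likely that $M_\ell\le128h/(p\epsilon^2)$. By (F), it is likely that $Q_\ell\le2pT+\Lambda$. Therefore $X_\ell=O(V+\sqrt{\epsilon TV})$, where
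$$V=K^2(c+\epsilon)h/\epsilon^2=O\big(V_s(K^2,\epsilon)+V_0(K^2\Lambda,\epsilon)\big).$$
Lemma 1 and (2) complete the proof. ∎

## Appendix F: Proof of Theorem 5

Let $n=K$ in part (a) and $n=K^2$ in part (b). Put $\epsilon=\Psi_s(n)/(8T)\le1/8$. A grid of mesh $2\epsilon/L$ in $[1/2,1]^s$ has $m\ge(L/(4\epsilon))^s$ points, which we call *sites*. By (1),
$$(c+\epsilon)nm/\epsilon^2\ge V_s(n,4\epsilon)\ge4\epsilon T .$$
It thus suffices to give a random instance whose expected regret is at least an absolute constant times
$$\min\{\epsilon T,\ (c+\epsilon)nm/\epsilon^2\}.\tag{7}$$

All rewards are Bernoulli. We specify the means on subsets of $[0,1]^s$. An $L$-Lipschitz function $f$ on a subset extends to the cube by the formula $\inf_{\zeta'}(f(\zeta')+L\|\zeta-\zeta'\|)$, clipped to $[0,1]$.

### A. Fixed contexts

All actions use the first $s$ coordinates. Present $m'=\min\{m,T\}$ sites in turn, each for $\tau=\lfloor T/m'\rfloor$ rounds. At each site, an independent uniformly chosen *good* action has mean $1/2+\epsilon$, and the others have mean $1/2$.

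Fix a site and put $n_1=\lceil K/(128\epsilon^2)\rceil$. Let $P_a$ be the law of the process when $a$ is good there, and $P_0$ its law when no action is. Restrict these laws to the earlier history, the learner's coins and the first $n_1-1$ observations at the site. Since $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$, the chain rule gives
$$\sum_a\mathrm{KL}(P_0\|P_a)\le4\epsilon^2(n_1-1)\le K/32 .$$

Consider the event that, in a given round at the site, the learner plays the good action after fewer than $n_1$ observations there. By the inequalities of Pinsker and Jensen, its probability is at most $1/K+1/8\le5/8$.

Let $\pi$ be the probability of at least $n_1$ observations at the site.

- If $\pi\le1/4$, every round at the site has expected regret at least $\epsilon/8$.
- If $\pi>1/4$, then $\tau\ge n_1$. Each of the first $n_1$ rounds loses at least $3\epsilon/8$ in expected reward, and the expected observation cost is at least $cn_1/4$.

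So each site contributes at least $\frac18\min\{\epsilon\tau,(c+\epsilon)n_1\}$. If $m'=T$, the minimum equals $\epsilon$. Otherwise $m'=m$ and $m\tau\ge T/2$. In both cases, summing over sites gives (7).

### B. Reactive contexts

**The instance.** Give each action $\lfloor D/K\rfloor$ private coordinates, and list $K$ distinct $s$-subsets of them. The relevant subset of action $a$ has a uniform index $J_a\in\{1,\dots,K\}$. Draw a uniform sign $\sigma_{a,i}$ for each site $i$. All these variables are independent. As a function of the relevant coordinates $\zeta\in[0,1]^s$, the mean of action $a$ is
$$\tfrac12+\epsilon\sigma_{a,i}\ \text{ at site }i,\qquad \tfrac12-\epsilon+L\min_l\zeta_l\ \text{ if }\min_l\zeta_l\le2\epsilon/L .$$
The two regions are at least $1/4$ apart, and all values differ by at most $2\epsilon\le1/4$. So this function is $L$-Lipschitz.

**The contexts.** Play proceeds through $Km$ blocks $(j,i)$, one for each index $j$ and site $i$. Every action starts each block *live*. Let $U_a$ be the number of ones minus the number of zeros observed from $a$ while it is live in the current block. The action *retires* for the rest of the block when $|U_a|\ge1/(4\epsilon)$. The block ends when $\lfloor K/2\rfloor$ actions have retired.

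For a live action put
$$z_a=\epsilon\tanh\big(U_a\operatorname{artanh}(2\epsilon)\big).$$
This is the posterior mean of $\epsilon\sigma_{a,i}$ under the hypothesis $J_a=j$. Since $\tanh$ is subadditive on $[0,\infty)$, we have $|z_a|\le2\epsilon^2|U_a|\le\epsilon/2$.

Set the $j$th subset of the action's private coordinates to site $i$. Set all its other private coordinates to $(z_a+\epsilon)/L$. Any other listed subset contains one of the latter coordinates. Hence the mean of the action is $\frac12+\epsilon\sigma_{a,i}$ if $J_a=j$, and $\frac12+z_a$ otherwise.

For a retired action, and for all actions after the last block, set all private coordinates to $\epsilon/L$, which gives mean $1/2$. Unused coordinates are zero. The contexts are functions of the observed history alone.

**The learner gains no information about $J_a$.** The likelihood factorizes over actions. Let $\lambda_{j,i}(\sigma)$ be the likelihood of the live observations of $a$ in block $(j,i)$ under mean $\frac12+\epsilon\sigma$. Let $\bar\lambda_{j,i}$ be its average over $\sigma=\pm1$.

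If $J_a\ne j$, each of these observations is drawn from the predictive distribution of that mixture. By the chain rule, their likelihood is $\bar\lambda_{j,i}$. So the likelihood of $(J_a,\sigma_{a,\cdot})$ is proportional to
$$\prod_i\lambda_{J_a,i}(\sigma_{a,i})\big/\bar\lambda_{J_a,i}.$$
Its average over the signs equals one for every value of $J_a$. Thus, given any history, the parameters of different actions are independent and each $J_a$ is uniform. A live action has posterior mean $\frac12+z_a$, and its true mean is $\frac12+\epsilon$ with probability at least $1/(4K)$.

**Regret.** In any round inside a block, at least $K/2$ actions other than the played one are live. With conditional probability at least $1-e^{-1/8}>1/9$, one of them has mean $\frac12+\epsilon$. This event is independent of the parameters of the played action, whose posterior mean is at most $\frac12+\frac\epsilon2$. The round therefore loses at least $\epsilon/18$ in expected reward.

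Let $\tau$ and $n_{\rm obs}\le\tau$ be the numbers of rounds and observations inside blocks by time $T$. We have shown that
$$\mathbb ER(T)\ge\tfrac\epsilon{18}\,\mathbb E\tau+c\,\mathbb En_{\rm obs}.$$
Let $\pi$ be the probability that all blocks end by time $T$. If $\pi\le1/2$, then $\mathbb E\tau\ge T/2$, which gives (7).

If $\pi>1/2$, consider the sum of $U_a^2$ over all actions and blocks. An observation of a live action raises it by $1+4U_az_a\le3/2$ in conditional expectation, and nothing else changes it. When all blocks have ended, the sum is at least $Km\lfloor K/2\rfloor/(16\epsilon^2)\ge K^2m/(48\epsilon^2)$. Hence $\mathbb En_{\rm obs}\ge K^2m/(144\epsilon^2)$, and
$$\mathbb ER(T)\ge\Big(c+\frac\epsilon{18}\Big)\frac{K^2m}{144\epsilon^2}.$$
This again gives (7). ∎
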